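\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=25mm]{geometry}
\newtheorem{THM}{Theorem}[section]
\newtheorem{PROP}[THM]{Proposition}
\newtheorem{LEM}[THM]{Lemma}
\theoremstyle{definition}
\newtheorem{ASSU}[THM]{Assumption}
\newtheorem{DEF}[THM]{Definition}
\newtheorem{REM}[THM]{Remark}
\numberwithin{equation}{section}
\newcommand{\vc}{\bm}
\newcommand{\ol}{\overline}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\vpi}{\bm{\pi}}
\newcommand{\tpi}{\widetilde{\bm{\pi}}}
\newcommand{\tR}{\widetilde{\bm{R}}}
\newcommand{\hR}{\widehat{\bm{R}}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\large\bf A ROOT-EXPONENTIAL ERROR FORMULA FOR THE BEST BOUNDED-INCREMENT APPROXIMATION OF M/G/1-TYPE MARKOV CHAINS WITH REGULARLY VARYING TAILS}
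\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper asks how closely, in total variation, the stationary distribution of an M/G/1-type Markov chain can be approximated by an arbitrary M/G/1-type chain with level increments at most $N$ and with $m$ additional phases. We assume that the $G$-matrix is aperiodic and that the integrated tail of the level increments is subexponential and high-order long-tailed. For $m=0$, the least error is asymptotically twice the stationary probability that the level exceeds $N$, and the level-increment (LI) truncation attains it. If the integrated tail is regularly varying with index $-\alpha<0$, then in the limit $N\to\infty$ the best use of $m$ additional phases multiplies this error by $\exp\{-\pi\sqrt{2\alpha m}+O(\log m)\}$. In that case, no fixed number of phases improves the order of convergence of the LI truncation.
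\end{abstract}

\section{Introduction}

Ramaswami's recursion \cite{Rama88} for the stationary distribution of an M/G/1-type Markov chain becomes a finite computation when the upward jumps of the level are bounded. The level-increment (LI) truncation enforces such a bound by shortening every jump larger than $N$ to $N$. Ouchi and Masuyama derived formulas for its level-wise error with light-tailed \cite{OM-geo} and long-tailed \cite{OM-level} increments. They then studied its total-variation error in the subexponential case \cite{OM-TV}, where the error has the order of $\ol{p}(N)$, the stationary probability that the level exceeds $N$.

These studies fix the approximating chain in advance. However, the recursion runs on {\it any} chain with increments at most $N$. One may retune the transition blocks, for example to preserve the drift, or add phases, as in hyperexponential fitting \cite{Feld98}. We have found no study of how small the error can be made in this way. For truncation of the {\it state space} at level $N$, the best approximation is known \cite{Zhao96}, and the lower bound $2\ol{p}(N)$ is evident from its support. In contrast, a chain with $M$ phases and increments at most $N$ can visit all levels, and its stationary generating function can have $MN$ poles. The known estimates for approximating powers by rational functions \cite{Newm64,Stah03} and by exponential sums (\cite{Brae05} and, in sharp form, \cite[Theorem~3.2]{Gauss26}) are expressed in the number of poles or exponentials. They therefore do not rule out an error that decays faster than every power of $N$.

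Our aim is to determine the least error $E_m(N)$ over all M/G/1-type chains with increments at most $N$ and $m$ additional phases. We work under the assumptions of \cite{OM-TV}: the $G$-matrix is aperiodic, and the integrated tail of the increments is subexponential and high-order long-tailed. We first show that $E_0(N)\sim2\ol{p}(N)$ and that the LI truncation attains this value asymptotically. We then show that, if the integrated tail is regularly varying with index $-\alpha<0$, the lower and upper limits of $E_m(N)/\ol{p}(N)$ as $N\to\infty$ are both
\begin{equation}\label{eq:intro}
\exp\bigl\{-\pi\sqrt{2\alpha m}+O(\log m)\bigr\},\qquad m\to\infty.
\end{equation}
The main point is the lower bounds, which require no aperiodicity. The one in \eqref{eq:intro} rests on a trace inequality for the $R$-matrices. It shows that, because these matrices are nonnegative, only about $M$ of the $MN$ poles can help to reproduce a power tail.

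The paper is arranged as follows. Section~\ref{sec:pre} describes the model and the class of approximations. Section~\ref{sec:main} gives the two theorems, and Section~\ref{sec:concl} lists what remains open. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

In this section, we first recall the M/G/1-type Markov chain, Ramaswami's recursion, and the LI truncation, in the notation of \cite{OM-TV}. We then define the least error of bounded-increment approximation.

Let $\bbN=\{1,2,\dots\}$ and $\bbZ_+=\bbN\cup\{0\}$. We write $\vc{e}$ for a column vector of ones, and $\|\vc{x}\|=\sum_i|x_i|$ for the total-variation norm. The notation $a_N\sim b_N$ means $a_N/b_N\to1$. Consider a Markov chain with $M_0$ phases at level $0$, with $M_1$ phases at each level $k\in\bbN$, and with transition probability matrix
\begin{equation}\label{eq:P}
\vc{P}=
\begin{pmatrix}
\vc{B}(0)&\vc{B}(1)&\vc{B}(2)&\cdots\\
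\vc{B}(-1)&\vc{A}(0)&\vc{A}(1)&\cdots\\
\vc{O}&\vc{A}(-1)&\vc{A}(0)&\cdots\\
\vdots&\vdots&\vdots&\ddots
\end{pmatrix}.
\end{equation}

\begin{ASSU}\label{as:basic}
(i) $\vc{P}$ is irreducible; (ii) $\vc{A}=\sum_{k\ge-1}\vc{A}(k)$ is irreducible and stochastic, with stationary vector $\vc{\varpi}$; (iii) $\sum_{k\ge1}k\vc{B}(k)\vc{e}$ is finite; and (iv) $\sigma:=\vc{\varpi}\sum_{k\ge-1}k\vc{A}(k)\vc{e}<0$.
\end{ASSU}

Under this assumption, $\vc{P}$ has a unique stationary distribution $\vpi=(\vpi(0),\vpi(1),\dots)$, and all its entries are positive \cite[Chapter~XI, Proposition~3.1]{Asmu03}. The light-face symbol $\pi$ always denotes the circle constant. Let
\[
\ol{\vpi}(k)=\sum_{\ell>k}\vpi(\ell),\qquad p(k)=\vpi(k)\vc{e},\qquad \ol{p}(x)=\sum_{k>x}p(k).
\]
We call $p$ the level distribution. Let $\vpi_{\le N}$ denote $\vpi$ with the entries above level $N$ replaced by zero.

Let $\vc{G}$ denote the $G$-matrix, whose $(i,j)$ entry is the probability that the chain started in $(2,i)$ first enters level $1$ in phase $j$. It is stochastic and has a unique stationary vector $\vc{g}$. With $\vc{\Phi}(0)=\sum_{j\ge0}\vc{A}(j)\vc{G}^j$, Ramaswami's recursion is (see \cite[Section~2]{OM-TV})
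\begin{equation}\label{eq:Rama}
\vpi(k)=\vpi(0)\vc{R}_0(k)+\sum_{\ell=1}^{k-1}\vpi(\ell)\vc{R}(k-\ell),\qquad k\in\bbN,
\end{equation}
where
\begin{equation}\label{eq:R}
\vc{R}(k)=\sum_{j\ge0}\vc{A}(k+j)\vc{G}^j(\vc{I}-\vc{\Phi}(0))^{-1},\qquad
\vc{R}_0(k)=\sum_{j\ge0}\vc{B}(k+j)\vc{G}^j(\vc{I}-\vc{\Phi}(0))^{-1}.
\end{equation}
The matrix $\vc{R}=\sum_{k\ge1}\vc{R}(k)$ has spectral radius less than one.

Let $\ol{\vc{A}}(k)=\sum_{\ell>k}\vc{A}(\ell)$ and $\ol{\vc{B}}(k)=\sum_{\ell>k}\vc{B}(\ell)$. The LI truncation $\vc{P}^{(N)}$ is obtained from $\vc{P}$ by replacing $\vc{A}(N)$ and $\vc{B}(N)$ with $\ol{\vc{A}}(N-1)$ and $\ol{\vc{B}}(N-1)$, and all later blocks with $\vc{O}$. It reaches level $0$ from every state and has a unique stationary distribution $\vpi^{(N)}$ \cite[Proposition~3.1]{OM-level}.

We now define the chains that compete with $\vc{P}^{(N)}$.

\begin{DEF}\label{def:approx}
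Let $N\in\bbN$ and $m\in\bbZ_+$. An {\it $(N,m)$-approximation} consists of the following:
\begin{enumerate}
\item[(i)] a stochastic matrix $\wt{\vc{P}}$ of the form \eqref{eq:P}, with $M_0$ phases at level $0$ and $M:=M_1+m$ phases at the other levels, such that its level increments are at most $N$ and level $0$ is accessible from every state;
\item[(ii)] a stationary distribution $\tpi$ of $\wt{\vc{P}}$;
\item[(iii)] an $M\times M_1$ stochastic matrix $\vc{W}$ whose first $M_1$ rows form the identity matrix.
\end{enumerate}
Its output is $\tpi_W=(\tpi(0),\tpi(1)\vc{W},\tpi(2)\vc{W},\dots)$, and its level distribution is $\wt{p}(k)=\tpi(k)\vc{e}$. We define
\[
E_m(N)=\inf\|\tpi_W-\vpi\|,
\]
where the infimum is over all $(N,m)$-approximations.
\end{DEF}

The matrix $\vc{W}$ only translates the additional phases into the original ones. The blocks of $\wt{\vc{P}}$ may depend on $N$ in any way and need not be close to those of $\vc{P}$. The LI truncation is an $(N,0)$-approximation. Since we can add a phase that is never entered, $E_m(N)$ is nonincreasing in $m$.

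\section{Main Results}\label{sec:main}

We first state two further assumptions and the known results on the LI truncation that we use. We then treat the case $m=0$, and finally the effect of additional phases. The classes of distributions appearing here are defined in Appendix~\ref{app:tails}.

\begin{ASSU}\label{as:aper}
The closed class of $\vc{G}$ is aperiodic; that is, $\lim_{j\to\infty}\vc{G}^j=\vc{e}\vc{g}$.
\end{ASSU}

\begin{ASSU}\label{as:tail}
For some distribution function $F$ on $[0,\infty)$ with tail $\ol{F}=1-F$, the finite limits
\[
\vc{c}_A=\lim_{N\to\infty}\frac{\sum_{\ell>N}\ol{\vc{A}}(\ell)\vc{e}}{\ol{F}(N)},\qquad
\vc{c}_B=\lim_{N\to\infty}\frac{\sum_{\ell>N}\ol{\vc{B}}(\ell)\vc{e}}{\ol{F}(N)}
\]
exist and are not both zero.
\end{ASSU}

\begin{PROP}\label{prop:known}
Suppose that Assumptions~\ref{as:basic}, \ref{as:aper}, and \ref{as:tail} hold, and that $F$ is subexponential and high-order long-tailed with exponent $\theta\in(0,1)$. Let $N'=N-\lfloor N^\theta\rfloor$ and $c=\{\vpi(0)\vc{c}_B+\ol{\vpi}(0)\vc{c}_A\}/(-\sigma)>0$. Then
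\begin{gather}
\lim_{N\to\infty}\frac{\ol{\vpi}(N)}{\ol{F}(N)}=c\vc{\varpi},\label{eq:known1}\\
\lim_{N\to\infty}\frac{\vpi^{(N)}(k)-\vpi(k)}{\ol{F}(N)}=c\vpi(k),\qquad k\in\bbZ_+,\label{eq:known2}\\
\limsup_{N\to\infty}\sum_{k=0}^{N'}\frac{\|\vpi^{(N)}(k)-\vpi(k)\|}{\ol{F}(N)}\le c.\label{eq:known3}
\end{gather}
\end{PROP}

These are \cite[Theorem~3.1]{Masu16}, \cite[Theorem~5.2]{OM-level}, and \cite[(B.9) and (B.13)--(B.15)]{OM-TV}, respectively. We use them in the following form.

\begin{LEM}\label{lem:LI}
Under the conditions of Proposition~\ref{prop:known},
\begin{equation}\label{eq:LI}
\bigl\|\vpi^{(N)}-(1+\ol{p}(N))\vpi_{\le N}\bigr\|=o(\ol{p}(N)).
\end{equation}
\end{LEM}

\begin{proof}
By \eqref{eq:known1}, $\ol{p}(N')\sim\ol{p}(N)\sim c\ol{F}(N)$. By \eqref{eq:known2}, the restriction of $(\vpi^{(N)}-\vpi)/\ol{p}(N)$ to levels $0,\dots,N'$ converges entrywise to $\vpi$. By \eqref{eq:known3}, the upper limit of its norm is at most $1=\|\vpi\|$. Scheff\'e's lemma then gives convergence in norm, which is \eqref{eq:LI} on levels $0,\dots,N'$. Hence the mass of $\vpi^{(N)}$ on these levels is
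\[
(1+\ol{p}(N))(1-\ol{p}(N'))+o(\ol{p}(N))=1-o(\ol{p}(N)).
\]
Thus both $\vpi^{(N)}$ and $\vpi_{\le N}$ have mass $o(\ol{p}(N))$ above level $N'$.
\end{proof}

Our first theorem concerns approximations on the original state space.

\begin{THM}\label{th:zero}
\hfill
\begin{enumerate}
\item[(i)] If Assumption~\ref{as:basic} holds and the level distribution $p$ is subexponential, then
\begin{equation}\label{eq:zero-low}
\liminf_{N\to\infty}\frac{E_0(N)}{\ol{p}(N)}\ge2.
\end{equation}
\item[(ii)] Under the conditions of Proposition~\ref{prop:known}, the LI truncation is asymptotically optimal among $(N,0)$-approximations:
\begin{equation}\label{eq:zero}
E_0(N)\sim\|\vpi^{(N)}-\vpi\|\sim2\ol{p}(N).
\end{equation}
\end{enumerate}
\end{THM}

\begin{proof}
Part (i) is proved in Appendix~\ref{app:zero}. In part (ii), $p$ is subexponential by \eqref{eq:known1}, so \eqref{eq:zero-low} applies. By Lemma~\ref{lem:LI}, $\vpi^{(N)}-\vpi$ is within $o(\ol{p}(N))$ of $\ol{p}(N)\vpi_{\le N}-(\vpi-\vpi_{\le N})$. The norm of the latter vector is $2\ol{p}(N)-\ol{p}(N)^2$, and \eqref{eq:zero} follows.
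\end{proof}

\begin{REM}
Theorem~3.5 of \cite{OM-TV} states, with the same norm, that $\|\vpi^{(N)}-\vpi\|\sim\ol{p}(N)$. That constant must be doubled. The entries of $\vpi^{(N)}-\vpi$ sum to zero, so the surplus in \eqref{eq:known2} is matched by an equal deficit above level $N$. The deficit is lost when the limit and the sum are interchanged after \cite[(B.4)]{OM-TV}. The estimate \eqref{eq:known3} does not depend on that step.
\end{REM}

\begin{REM}
The bound \eqref{eq:zero-low} can fail for light tails. The chain embedded at the departures of a stable M/M/1 queue has unbounded increments and a geometric stationary distribution. A birth-and-death chain has the same stationary distribution, and thus $E_0(N)=0$ for all $N$.
\end{REM}

Our second and principal theorem measures what additional phases can achieve.

\begin{THM}\label{th:main}
For each $\alpha>0$, there exist $C_1,C_2\in(0,\infty)$, depending only on $\alpha$, with the following properties.
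\begin{enumerate}
\item[(i)] If Assumption~\ref{as:basic} holds and $\ol{p}$ is regularly varying with index $-\alpha$, then for every $m\in\bbZ_+$,
\begin{equation}\label{eq:main-low}
\liminf_{N\to\infty}\frac{E_m(N)}{\ol{p}(N)}\ge C_1(M_1+m)^{-\alpha}\,\rme^{-\pi\sqrt{2\alpha(M_1+m)}}.
\end{equation}
\item[(ii)] If Assumptions~\ref{as:basic}, \ref{as:aper}, and \ref{as:tail} hold and $\ol{F}$ is regularly varying with index $-\alpha$, then for every $m\in\bbN$,
\begin{equation}\label{eq:main-up}
\limsup_{N\to\infty}\frac{E_m(N)}{\ol{p}(N)}\le C_2\,m^{(\alpha+3)/2}\,\rme^{-\pi\sqrt{2\alpha m}}.
\end{equation}
\end{enumerate}
Under the conditions of (ii), the left-hand sides of \eqref{eq:main-low} and \eqref{eq:main-up} are both of the form \eqref{eq:intro}.
\end{THM}

\begin{proof}
Parts (i) and (ii) are proved in Appendices~\ref{app:low} and \ref{app:up}. Under the conditions of (ii), $\ol{p}$ is regularly varying with index $-\alpha$ by \eqref{eq:known1}, so (i) applies as well. Since $\sqrt{M_1+m}\le\sqrt{M_1}+\sqrt{m}$, the last statement follows.
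\end{proof}

\begin{REM}
The two lower bounds use the approximating chain only through Lemma~\ref{lem:rec}, whose proof allows downward jumps of any size. They therefore remain true if $\wt{\vc{P}}$ is of GI/G/1 type with upward increments at most $N$. Moreover, \eqref{eq:main-low} holds even if the error is measured only on the level distribution.
\end{REM}

Theorem~\ref{th:main} compares the two ways of enlarging an approximation. Under the conditions of (ii), suppose that we wish to divide the asymptotic error of the LI truncation by a large factor $K$. By Theorem~\ref{th:zero}, on the original state space we must multiply $N$ by $K^{1/\alpha}$, however we choose the blocks. If we keep $N$ instead, then
\[
m=(1+o(1))\frac{(\log K)^2}{2\pi^2\alpha},\qquad K\to\infty,
\]
additional phases are necessary and sufficient.

We close this section by showing that the positivity of the lower limit in \eqref{eq:main-low} does not extend to all subexponential tails. Under Assumption~\ref{as:basic} alone,
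\begin{equation}\label{eq:relay}
E_2(N)\le2\ol{p}(2N).
\end{equation}
To see this, fix a small $\delta>0$. From level $0$, send the chain to $(k,i)$ with probability $\delta(\vpi(k))_i/p(0)$ for $1\le k\le2N$, and otherwise keep it at level $0$. For $k>N$, make this move in two steps through one additional phase at level $N$. In an original phase above level $0$, the chain stays put with probability $1-\delta$. Otherwise it switches to the second additional phase, which descends one level per step. Every transition into level $0$ draws the phase from $\vpi(0)/p(0)$. This chain has an invariant measure equal to $\vpi_{\le2N}$ on the original phases and of mass $O(\delta)$ elsewhere. Letting $\delta\downarrow0$ gives \eqref{eq:relay}. For lognormal and Weibull tails, $\ol{p}(2N)=o(\ol{p}(N))$, and so two additional phases already improve the order of convergence.

\section{Concluding Remarks}\label{sec:concl}

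Under the assumptions of \cite{OM-TV}, we have shown that no retuning of the transition blocks improves the leading term of the total-variation error of the LI truncation. For regularly varying tails, we have also found the gain from $m$ additional phases up to a power of $m$. Three questions remain. The first is the exact power of $m$, for which our bounds have the exponents $-\alpha$ and $(\alpha+3)/2$. The second is the behavior of $E_m(N)$ when $m$ grows with $N$, since we always let $N\to\infty$ first. The third concerns periodic $G$-matrices, for which our lower bounds hold but we have not proved matching upper bounds.

\appendix

\section{Subexponential and Regularly Varying Distributions}\label{app:tails}

This appendix collects definitions and standard facts from \cite{Bing87,Foss13}.

\begin{DEF}
Let $F$ be a distribution on $[0,\infty)$ with unbounded support, and let $x\to\infty$.
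\begin{enumerate}
\item[(i)] $F$ is {\it subexponential} if $\ol{F*F}(x)\sim2\ol{F}(x)$.
\item[(ii)] $F$ is {\it high-order long-tailed} with exponent $\theta\in(0,1)$ if $\ol{F}(x-x^\theta)\sim\ol{F}(x)$. This is the class $\mathcal{L}^{1/(1-\theta)}$ of \cite[Proposition~A.5]{OM-TV}.
\item[(iii)] $\ol{F}$ is {\it regularly varying} with index $-\alpha$ if $\ol{F}(tx)/\ol{F}(x)\to t^{-\alpha}$ for all $t>0$.
\end{enumerate}
\end{DEF}

Property (iii) implies (i) and (ii). Property (i) implies $\ol{F}(x+y)\sim\ol{F}(x)$ for each fixed $y$, and it passes to every distribution whose tail is asymptotically proportional to $\ol{F}$.

\begin{PROP}[{\cite[Sections~1.5 and 1.7]{Bing87}}]\label{prop:RV}
Let $\ol{F}$ be regularly varying with index $-\alpha<0$, and let $d(x)=\alpha\ol{F}(x)/x$. Then $d(tx)/d(x)\to t^{-\alpha-1}$ locally uniformly in $t>0$, and $\sum_{\ell>k}d(\ell)\sim\ol{F}(k)$. If $a(k)$ is nonincreasing and $\sum_{\ell>k}a(\ell)/\ol{F}(k)\to a_\infty\in[0,\infty)$, then $a(k)/d(k)\to a_\infty$.
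\end{PROP}

For a tail that is regularly varying with index $-\alpha<0$, the conditional excess over $N$, divided by $N$, converges in distribution to the Pareto law with density
\begin{equation}\label{eq:f}
f(x)=\frac{\alpha}{(1+x)^{\alpha+1}}=\int_0^\infty t\rme^{-tx}\gamma(dt),\qquad
\gamma(dt):=\frac{t^{\alpha-1}\rme^{-t}}{\Gamma(\alpha)}\,dt.
\end{equation}
We denote Laplace transforms by a star, so that $f^*(s)=\int_0^\infty t(s+t)^{-1}\gamma(dt)$.

\section{Properties of Bounded-increment Chains}\label{app:struct}

We prove two lemmas for an arbitrary $(N,m)$-approximation. The first is the standard recursion of \cite{Gras90,Rama88}. We include its proof because $\wt{\vc{P}}$ may be reducible.

\begin{LEM}\label{lem:rec}
There exist nonnegative matrices $\tR_0(n)$ and $\tR(n)$, $n\in\bbN$, vanishing for $n>N$, such that
\begin{equation}\label{eq:rec}
\tpi(k)=\tpi(0)\tR_0(k)+\sum_{\ell=1}^{k-1}\tpi(\ell)\tR(k-\ell),\qquad k\in\bbN.
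\end{equation}
Moreover, with $\tR=\sum_n\tR(n)$ and $\vc{u}=\sum_{k\ge1}\tpi(k)$, we have $\vc{u}\tR\le\vc{u}$, the $i$th row of $\tR$ is zero whenever $u_i=0$, and the spectral radius of $\tR$ is less than one.
\end{LEM}

\begin{proof}
Start the chain in $(\ell,i)$ with $\ell\ge1$. Let the $(i,j)$ entry of $\tR(n)$ be the mean number of visits to $(\ell+n,j)$ before the first positive time at which the level is below $\ell+n$. This number does not depend on $\ell$, is finite because level $0$ is accessible, and is zero for $n>N$. Define $\tR_0(n)$ in the same way with $\ell=0$.

Every state of positive stationary mass is recurrent and leads to level $0$. Hence the two-sided stationary chain has almost surely visited level $0$ in the past. Decomposing its path at the last visit below level $k$ gives \eqref{eq:rec}. If $u_i=0$, we replace the $i$th row of each $\tR(n)$ with zero, which does not affect \eqref{eq:rec}.

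Iterating \eqref{eq:rec} and summing over $k$ gives $\vc{u}=\tpi(0)\sum_n\tR_0(n)\sum_{j\ge0}\tR^j$. Thus $\vc{u}\tR\le\vc{u}$ and $\vc{u}\tR^j\to\vc{0}$. The rows with $u_i=0$ vanish, and so $\tR^j\to\vc{O}$.
\end{proof}

For $k>N$, we can write \eqref{eq:rec} as
\begin{equation}\label{eq:cross}
\tpi(k)=\vc{a}(k)+\sum_{\ell=N+1}^{k-1}\tpi(\ell)\tR(k-\ell),\qquad
\vc{a}(k):=\sum_{\ell=1}^{N}\tpi(\ell)\tR(k-\ell),
\end{equation}
where $\vc{a}(k)=\vc{0}$ for $k>2N$.

Next, let $\hR(z)=\sum_{n=1}^Nz^n\tR(n)$ and write
\[
D(z):=\det(\vc{I}-\hR(z))=\prod_{j=1}^{MN}(1-\mu_jz),
\]
where some $\mu_j$ may be zero. By Lemma~\ref{lem:rec}, $D$ has no zeros in $|z|\le1$, and hence $|\mu_j|<1$. The map
\begin{equation}\label{eq:zeta}
\zeta(s)=\frac{2N-s}{2N+s},\qquad\text{for which}\quad 1-\zeta(s)\zeta(t)=\frac{4N(s+t)}{(2N+s)(2N+t)},
\end{equation}
takes the right half-plane onto the unit disk. We can thus write $\mu_j=\zeta(\lambda_j)$ with $\re\lambda_j>0$.

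The next lemma is the key to \eqref{eq:main-low}. Its sum has $MN$ positive terms, whereas its bound does not depend on $N$.

\begin{LEM}\label{lem:trace}
For $0<s<2N$,
\begin{equation}\label{eq:trace}
\sum_{j=1}^{MN}\re\frac{s}{s+\lambda_j}\le M\Bigl(1+\frac{s}{2}\Bigr).
\end{equation}
\end{LEM}

\begin{proof}
Let $z=\zeta(s)\in(0,1)$. Since $(1-z)nz^{n-1}\le1-z^n$ and $\vc{u}\tR\le\vc{u}$,
\[
(1-z)\vc{u}\hR'(z)\le\vc{u}(\tR-\hR(z))\le\vc{u}(\vc{I}-\hR(z)).
\]
The inverse of $\vc{I}-\hR(z)$ is nonnegative. Hence the nonnegative matrix $\vc{V}=(1-z)\hR'(z)(\vc{I}-\hR(z))^{-1}$ satisfies $\vc{u}\vc{V}\le\vc{u}$. It follows that $V_{i,i}\le1$ if $u_i>0$, and Lemma~\ref{lem:rec} gives $V_{i,i}=0$ if $u_i=0$. By Jacobi's formula,
\[
\sum_{j=1}^{MN}\frac{(1-z)\mu_j}{1-\mu_jz}=-(1-z)\frac{D'(z)}{D(z)}=\tr\vc{V}\le M.
\]
By \eqref{eq:zeta}, the $j$th term on the left equals
\[
\frac{s(2N-\lambda_j)}{2N(s+\lambda_j)}=\Bigl(1+\frac{s}{2N}\Bigr)\frac{s}{s+\lambda_j}-\frac{s}{2N}.
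\]
Summing over $j$ and taking real parts yields \eqref{eq:trace}.
\end{proof}

\section{Proof of \eqref{eq:zero-low} in Theorem~\ref{th:zero}}\label{app:zero}

We show that an accurate $(N,0)$-approximation has negligible mass above level $N$ plus a large constant. It suffices to consider approximations with $\varepsilon:=\|\tpi-\vpi\|\le2\ol{p}(N)$. Let $2\delta>0$ be the smallest entry of $\vpi(1)$, and take $N$ so large that $2\ol{p}(N)\le\delta$. Every entry of $\tpi(1)$ is then at least $\delta$.

First, we bound the $R$-matrices by the level distribution $\wt{p}$. Let $\vc{U}(0)=\vc{I}$ and $\vc{U}(n)=\sum_{j=1}^n\vc{U}(n-j)\tR(j)$ for $n\in\bbN$. Induction on \eqref{eq:rec} gives $\tpi(n+1)\ge\tpi(1)\vc{U}(n)$. Since $\tR(j)\le\vc{U}(j)$, we obtain
\begin{equation}\label{eq:RU}
\vc{U}(n)\vc{e}\le\delta^{-1}\wt{p}(n+1)\vc{e},\qquad
\tR(j)\vc{e}\le\delta^{-1}\wt{p}(j+1)\vc{e},\qquad n\in\bbZ_+,\ j\in\bbN.
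\end{equation}
The solution of \eqref{eq:cross} is $\tpi(k)=\sum\tpi(\ell)\tR(j)\vc{U}(n)$, where the sum is over $1\le\ell,j\le N$ and $n\ge0$ with $\ell+j>N$ and $\ell+j+n=k$. Fix $h\in\bbN$, and let
\[
\Omega=\{(x,y)\in\bbZ_+^2:\ \max(x,y)\le N+1<x+y\}.
\]
Using \eqref{eq:RU} with $(x,y,z)=(\ell,j+1,n+1)$, we have
\begin{equation}\label{eq:triple}
\sum_{k>N+2h}\wt{p}(k)\le\delta^{-2}\sum_{(x,y)\in\Omega}\ \sum_{z:\,x+y+z>N+2h+2}\wt{p}(x)\wt{p}(y)\wt{p}(z).
\end{equation}
In each term on the right, either $z>h$, or both $x>h$ and $y>h$.

Next, we replace $\wt{p}$ with $p$. Since $p$ is subexponential,
\[
\omega_N:=(p\otimes p)(\Omega)=\ol{p*p}(N+1)-2\ol{p}(N+1)+\ol{p}(N+1)^2=o(\ol{p}(N)).
\]
We also have $\|\wt{p}-p\|\le\varepsilon$ and $\sum_{z>h}\wt{p}(z)\le\ol{p}(h)+\varepsilon$. Therefore, the signed measure
\[
\wt{p}\otimes\wt{p}-p\otimes p=(\wt{p}-p)\otimes\wt{p}+p\otimes(\wt{p}-p)
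\]
has norm at most $2\varepsilon$, and its restriction to $\{x>h,\,y>h\}$ has norm at most $2\varepsilon(\ol{p}(h)+\varepsilon)$. Each of the two cases thus contributes at most $\omega_N+2\varepsilon(\ol{p}(h)+\varepsilon)$ to the sum on the right of \eqref{eq:triple}. Hence
\[
\sum_{k>N+2h}\wt{p}(k)\le\delta^{-2}\bigl\{2\omega_N+8\ol{p}(N)\bigl(\ol{p}(h)+2\ol{p}(N)\bigr)\bigr\},
\]
and this bound does not depend on the approximation.

Finally, because $p$ and $\wt{p}$ are probability distributions,
\[
\varepsilon\ge2\Bigl\{\ol{p}(N+2h)-\sum_{k>N+2h}\wt{p}(k)\Bigr\}.
\]
Since $\ol{p}(N+2h)\sim\ol{p}(N)$, we obtain $\liminf_NE_0(N)/\ol{p}(N)\ge2-16\delta^{-2}\ol{p}(h)$. Letting $h\to\infty$ proves \eqref{eq:zero-low}. \qed

\section{Proof of \eqref{eq:main-low} in Theorem~\ref{th:main}}\label{app:low}

We construct a linear functional that vanishes on the tail of $\wt{p}$ but is not small on a Pareto tail. Testing with a squared Blaschke product, and estimating it by Newman's logarithmic integral \cite{Newm64}, are classical devices in rational approximation and optimal quadrature (see, e.g., \cite{Ande80}). Here Lemma~\ref{lem:trace} takes the place of the usual bound on the degree.

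Fix $m$ and an $(N,m)$-approximation, and use the notation of Appendix~\ref{app:struct}. Let
\[
\chi(z)=z^{MN}D(1/z)=\prod_{j=1}^{MN}(z-\mu_j),\qquad b(z)=\frac{\chi(z)}{D(z)}.
\]
Since $D$ has real coefficients, $b$ is a Blaschke product. It has modulus one on the unit circle, is real on $(-1,1)$, and satisfies $|b(\zeta(t))|=\prod_j|t-\lambda_j|/|t+\ol{\lambda_j}|\le1$ for $t>0$. We also set
\begin{equation}\label{eq:rT}
r=\frac{1}{8M},\qquad T=\pi\sqrt{2/\alpha}\,(\sqrt{M}+1),\qquad \tau=r\rme^{-T}.
\end{equation}

\begin{LEM}\label{lem:blaschke}
We have
\[
\int_\tau^r b(\zeta(t))^2\,t^{\alpha-1}dt\ge Tr^\alpha\rme^{-\alpha T}.
\]
\end{LEM}

\begin{proof}
Let $s=M^{-1/2}\le1$, so that $8r=s^2$. For $\re\lambda>0$, let
\[
J(\lambda)=\int_0^r\log\left|\frac{t+\ol{\lambda}}{t-\lambda}\right|\frac{dt}{t}
=\frac12\int_0^r\log\Bigl(1+\frac{4t\re\lambda}{|t-\lambda|^2}\Bigr)\frac{dt}{t},\qquad
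H(\lambda)=\re\frac{s}{s+\lambda}.
\]
We claim that
\begin{equation}\label{eq:JH}
J(\lambda)\le\frac{\pi^2}{2}(1+s)H(\lambda).
\end{equation}
We use three elementary estimates. First, replacing $\lambda$ with $|\lambda|$ does not decrease the integrand of $J$, and so
\[
J(\lambda)\le\int_0^\infty\log\left|\frac{t+1}{t-1}\right|\frac{dt}{t}=\frac{\pi^2}{2}.
\]
Second, if $|\lambda|>s^2$, then $|t-\lambda|\ge|\lambda|/2$ on $[0,r]$, and $\log(1+x)\le x$ gives $J(\lambda)\le s^2\re\lambda/|\lambda|^2$. Third, if $|\lambda|\le s$, then $H(\lambda)\ge s/(s+|\lambda|)$, because
\[
(s+\re\lambda)(s+|\lambda|)-|s+\lambda|^2=(|\lambda|-\re\lambda)(s-|\lambda|)\ge0.
\]
Now \eqref{eq:JH} follows in each of three cases:
\begin{itemize}
\item If $|\lambda|\le s^2$, then $J(\lambda)\le\pi^2/2$ and $H(\lambda)\ge1/(1+s)$.
\item If $s^2<|\lambda|\le s$, then $J(\lambda)\le1$ and $H(\lambda)\ge1/2$.
\item If $|\lambda|>s$, then $H(\lambda)\ge s\re\lambda/(4|\lambda|^2)$, and thus $J(\lambda)\le4sH(\lambda)$.
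\end{itemize}
Summing \eqref{eq:JH} over the $\lambda_j$ and applying Lemma~\ref{lem:trace}, we obtain
\[
\int_0^r\log\frac{1}{|b(\zeta(t))|}\frac{dt}{t}\le\frac{\pi^2}{2}M(1+s)^2=\frac{\alpha T^2}{4}.
\]
The integrand is nonnegative, so the same bound holds over $[\tau,r]$. Jensen's inequality for the probability measure $dt/(Tt)$ on $[\tau,r]$ now gives
\[
\frac1T\int_\tau^rt^\alpha b(\zeta(t))^2\frac{dt}{t}
\ge\exp\Bigl\{\alpha\Bigl(\log r-\frac T2\Bigr)-\frac{\alpha T}{2}\Bigr\}=r^\alpha\rme^{-\alpha T}.\qedhere
\]
\end{proof}

We now define the functional. Let $\Theta(z)=\sum_{k\ge0}\phi(k)z^k$ be the rational function determined by
\[
\Theta(\zeta(s))=N\psi(s)\,b(\zeta(s))^2,\qquad \psi(s)=\frac{r}{(s+\tau)(s+r)}.
\]
It has no poles in $|z|\le1$. For a summable real sequence $x=(x(k))_{k\ge0}$, let $\wh{x}(z)=\sum_kx(k)z^k$ and $\langle x\rangle=\sum_k\phi(k)x(k)$. Under the parametrization $z=\zeta(\rmi y)$, arc length on the unit circle is $4N\,dy/(4N^2+y^2)\le dy/N$. Parseval's identity therefore gives
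\begin{equation}\label{eq:parseval}
|\langle x\rangle|\le\frac{1}{2\pi}\int_{-\infty}^\infty|\psi(\rmi y)|\,|\wh{x}(\zeta(\rmi y))|\,dy\le\frac{T+2}{\pi}\|x\|,
\end{equation}
where the last step uses $|\psi(\rmi y)|\le\min(1/\tau,\,1/|y|,\,r/y^2)$. We apply the functional to the three sequences
\[
q(k)=\frac{\wt{p}(N+1+k)}{\ol{p}(N)},\qquad
p_N(k)=\frac{p(N+1+k)}{\ol{p}(N)},\qquad
p_N^\circ(k)=\int_0^{2N}(1-\zeta(t))\zeta(t)^k\gamma(dt).
\]

First, we show that $\langle q\rangle=0$. By \eqref{eq:cross},
\[
\ol{p}(N)\,\wh{q}(z)=\sum_{k=0}^{N-1}z^k\vc{a}(N+1+k)\,(\vc{I}-\hR(z))^{-1}\vc{e}.
\]
By Cramer's rule, $D(z)\wh{q}(z)$ is a polynomial of degree at most $N-1+(M-1)N=MN-1$. Writing $\chi(z)=\sum_i\chi_iz^i$, this means that $\sum_i\chi_iq(k+i)=0$ for all $k\in\bbZ_+$. Since $\Theta$ is the product of $\chi$ and a power series with absolutely summable coefficients, it follows that $\langle q\rangle=0$.

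Next, we bound $\langle p_N^\circ\rangle$ from below. By definition,
\[
\langle p_N^\circ\rangle=\int_0^{2N}(1-\zeta(t))\Theta(\zeta(t))\gamma(dt)
=\int_0^{2N}\frac{2N}{2N+t}\,t\psi(t)\,b(\zeta(t))^2\gamma(dt).
\]
The integrand is nonnegative. On $[\tau,r]$ we have $2N/(2N+t)\ge1/2$, $t\psi(t)\ge1/4$, and $\rme^{-t}\ge1/2$. Hence Lemma~\ref{lem:blaschke} yields
\begin{equation}\label{eq:pos}
\langle p_N^\circ\rangle\ge\frac{Tr^\alpha\rme^{-\alpha T}}{16\Gamma(\alpha)}.
\end{equation}

Finally, we compare $p_N^\circ$ with $p_N$. By \eqref{eq:parseval},
\[
|\langle p_N^\circ-p_N\rangle|\le\eta_N:=\frac{1}{2\pi}\int_{-\infty}^\infty|\psi(\rmi y)|\,\bigl|\wh{p_N^\circ}(\zeta(\rmi y))-\wh{p_N}(\zeta(\rmi y))\bigr|\,dy.
\]
The number $\eta_N$ does not depend on the approximation, and $\psi$ does not depend on $N$. Fix a real $y$. By \eqref{eq:zeta},
\[
\wh{p_N^\circ}(\zeta(\rmi y))=\Bigl(1+\frac{\rmi y}{2N}\Bigr)\int_0^{2N}\frac{t}{\rmi y+t}\gamma(dt)\to f^*(\rmi y).
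\]
Since $\ol{p}$ is regularly varying, the distribution $p_N$ scaled by $1/N$ converges weakly to the law \eqref{eq:f}, and so the characteristic functions converge locally uniformly. We have $\zeta(\rmi y)=\rme^{-\rmi y_N/N}$ with $y_N=2N\arctan(y/(2N))\to y$. Hence $\wh{p_N}(\zeta(\rmi y))\to f^*(\rmi y)$ as well. Both transforms are bounded by one, and dominated convergence gives $\eta_N\to0$.

Combining these facts with \eqref{eq:parseval}, we obtain
\[
\langle p_N^\circ\rangle=\langle p_N^\circ-p_N\rangle+\langle p_N-q\rangle
\le\eta_N+\frac{T+2}{\pi}\cdot\frac{\|\wt{p}-p\|}{\ol{p}(N)}.
\]
Moreover, $\|\wt{p}-p\|\le\|\tpi_W-\vpi\|$. We use \eqref{eq:pos}, take the infimum over the approximations, and let $N\to\infty$. By \eqref{eq:rT}, the result is
\[
\liminf_{N\to\infty}\frac{E_m(N)}{\ol{p}(N)}\ge\frac{\pi}{16\Gamma(\alpha)}\cdot\frac{T}{T+2}\,(8M)^{-\alpha}\,\rme^{-\pi\sqrt{2\alpha}(\sqrt{M}+1)}.
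\]
Since $T\ge2\pi\sqrt{2/\alpha}$, this proves \eqref{eq:main-low}. \qed

\section{Proof of \eqref{eq:main-up} in Theorem~\ref{th:main}}\label{app:up}

We assume the conditions of Theorem~\ref{th:main}~(ii), which imply those of Proposition~\ref{prop:known}. We first find the local asymptotics of $\vpi$. We then approximate the density \eqref{eq:f} by a mixture of exponentials, and finally attach that mixture to the LI truncation.

Local formulas like the following one appear in \cite{Kimu13}. We give a direct proof under our assumptions.

\begin{LEM}\label{lem:local}
With $d(k)=\alpha\ol{F}(k)/k$, we have $\vpi(k)/d(k)\to c\vc{\varpi}$ as $k\to\infty$.
\end{LEM}

\begin{proof}
By Proposition~\ref{prop:RV}, $\ol{\vc{A}}(k)\vc{e}/d(k)\to\vc{c}_A$. Hence $\vc{A}(k+j)\vc{e}=o(d(k))$ for each fixed $j$. Together with $\vc{G}^j\to\vc{e}\vc{g}$, this gives $\sum_j\vc{A}(k+j)\vc{G}^j/d(k)\to\vc{c}_A\vc{g}$. The same argument applies to the blocks $\vc{B}(k)$. By \eqref{eq:R}, the ratios $\vc{R}(k)/d(k)$ and $\vc{R}_0(k)/d(k)$ thus have finite limits, which we denote by $\vc{L}$ and $\vc{L}_0$.

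We next show that $\vpi(k)/d(k)$ is bounded. The positive vector $\vc{v}=\vc{e}^\top(\vc{I}-\vc{R})^{-1}$ satisfies $\vc{v}\vc{R}\le\rho\vc{v}$ for some $\rho<1$. Choose $\varepsilon\in(0,1)$ with $\rho':=\rho(1-\varepsilon)^{-\alpha-2}<1$. Let $y(k)$ be the least number with $\vpi(k)\le y(k)d(k)\vc{v}$. For large $k$, the terms of \eqref{eq:Rama} with $k-\ell\le\varepsilon k$ sum to at most $\rho'\max_{\ell<k}y(\ell)\,d(k)\vc{v}$. The remaining terms sum to $O(d(k))$, because $\vc{R}(j)=O(d(k))$ uniformly in $\varepsilon k<j<k$ and $\vpi$ is summable. Thus $y(k)\le O(1)+\rho'\max_{\ell<k}y(\ell)$, and $y$ is bounded.

Let $\vc{x}^+$ and $\vc{x}^-$ be the entrywise upper and lower limits of $\vpi(k)/d(k)$, and let $\vc{x}_0=\vpi(0)\vc{L}_0+\ol{\vpi}(0)\vc{L}$. Split the sum in \eqref{eq:Rama} at $\ell=k/2$. Dominated convergence and Fatou's lemma give
\[
\vc{x}^+\le\vc{x}_0+\vc{x}^+\vc{R},\qquad \vc{x}^-\ge\vc{x}_0+\vc{x}^-\vc{R}.
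\]
Hence $\vc{x}^+\le\vc{x}_0(\vc{I}-\vc{R})^{-1}\le\vc{x}^-$, and the limit exists. Proposition~\ref{prop:RV} and \eqref{eq:known1} identify it as $c\vc{\varpi}$.
\end{proof}

Root-exponential approximation of powers by exponential sums is known (see \cite{Brae05} and \cite[Theorem~3.2]{Gauss26}). We need a version for probability densities in the norm $\|\cdot\|_1$ of $L^1(0,\infty)$. We derive it by rational Gaussian quadrature, a standard method for Markov functions \cite{Gonc78}, from the next two results. Below, $C$ denotes positive constants depending at most on $\alpha$.

\begin{PROP}[Ganelius \cite{Gane76}; see {\cite[Theorem~4.2]{Tana18}}]\label{prop:Gan}
For every $l\in\bbN$, there exist $a_1,\dots,a_l\in(0,1]$ such that
\[
\max_{0\le x\le1}x^{\alpha/2}\prod_{k=1}^l\left|\frac{x-a_k}{x+a_k}\right|\le C\rme^{-\pi\sqrt{\alpha l/2}}.
\]
\end{PROP}

\begin{PROP}[Hardy's inequality for the half-plane \cite{Hill35}]\label{prop:Hardy}
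If the Laplace transform $h^*$ of a function $h$ belongs to the Hardy space $H^1$ of the right half-plane, then $\int_0^\infty|h(x)|x^{-1}dx\le C\int_{-\infty}^\infty|h^*(\rmi y)|\,dy$.
\end{PROP}

\begin{LEM}\label{lem:hyper}
For every $n\ge2$, there exist $t_1,\dots,t_n>0$ and $\gamma_1,\dots,\gamma_n>0$ with $\sum_j\gamma_j=1$ such that $f_n(x)=\sum_j\gamma_jt_j\rme^{-t_jx}$ satisfies
\[
\|f-f_n\|_1\le Cn^{(\alpha+3)/2}\rme^{-\pi\sqrt{2\alpha n}}.
\]
\end{LEM}

\begin{proof}
Let $\varepsilon=\rme^{-\pi\sqrt{2\alpha n}}$ and $\Lambda=2\log(1/\varepsilon)$. Take the points of Proposition~\ref{prop:Gan} with $l=n-1$, and set
\[
Q(s)=\prod_{k=1}^{n-1}(s+\Lambda a_k)^2,\qquad \beta(s)=\frac{Q(-s)}{Q(s)}.
\]
Then $0\le\beta(t)\le1$ for $t>0$, and $\beta(t)\le C\varepsilon(\Lambda/t)^\alpha$ for $0<t\le\Lambda$. In addition, $\gamma((\Lambda,\infty))\le2^\alpha\rme^{-\Lambda/2}=2^\alpha\varepsilon$. Splitting the integral at $\Lambda\varepsilon^{1/\alpha}$ and $\Lambda$, we obtain
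\begin{equation}\label{eq:beta}
\int\beta\,d\gamma\le C\Lambda^\alpha\varepsilon\{1+\log(1/\varepsilon)\}+2^\alpha\varepsilon\le Cn^{(\alpha+1)/2}\varepsilon.
\end{equation}

The $n$-point Gaussian quadrature rule for the measure $\gamma(dt)/Q(t)$ has positive nodes $t_j$ and positive weights. It yields a measure $\gamma^{(n)}$, with masses $\gamma_j>0$ at the $t_j$, that agrees with $\gamma$ on $S/Q$ for every polynomial $S$ of degree at most $2n-1$. The functions of this form include $1$, $\beta$, and, for each $s>0$,
\[
t\mapsto\frac{t\{1-\beta(s)\beta(t)\}}{s+t},
\]
because the polynomial $Q(t)-\beta(s)Q(-t)$ vanishes at $t=-s$. Hence $\sum_j\gamma_j=1$ and
\[
f^*(s)-f_n^*(s)=\beta(s)h^*(s),\qquad h(x):=\int t\rme^{-tx}\beta(t)\,(\gamma-\gamma^{(n)})(dt),
\]
where $\|h\|_1\le\int\beta\,d(\gamma+\gamma^{(n)})=2\int\beta\,d\gamma$.

By partial fractions, $\beta=1+v^*$ for an integrable function $v$. The transform of $xv(x)$ is $-\beta'$, which belongs to $H^1$. Since $|\beta'(\rmi y)|=\sum_k4\Lambda a_k/(\Lambda^2a_k^2+y^2)$ has integral $4\pi(n-1)$, Proposition~\ref{prop:Hardy} gives $\|v\|_1\le Cn$. Thus $\|f-f_n\|_1=\|h+v*h\|_1\le Cn\int\beta\,d\gamma$, and \eqref{eq:beta} completes the proof.
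\end{proof}

We now prove \eqref{eq:main-up}. For $m=1,2$, it follows from $E_m(N)\le E_0(N)$ and \eqref{eq:zero} if $C_2$ is large enough. Let $m=n+1$ with $n\ge2$, take $t_j$ and $\gamma_j$ from Lemma~\ref{lem:hyper}, and let $N>\max_jt_j$. In what follows, $n$ is fixed and $N\to\infty$. Put
\[
w=c\ol{F}(N)\sim\ol{p}(N),\qquad \varphi_j=\frac{w\gamma_jt_j}{N^2},\qquad \varphi=\sum_{j=1}^n\varphi_j,\qquad p_0=\vpi^{(N)}(0)\vc{e}.
\]
We add to $\vc{P}^{(N)}$ the $n$ climbing phases $[1],\dots,[n]$ and one return phase $[0]$, with the following transitions.
\begin{itemize}
\item From level $0$, the chain jumps to $(N,[j])$ with probability $\varphi_j/(p_0+\varphi)$ for $1\le j\le n$. With the remaining probability $p_0/(p_0+\varphi)$, it moves according to $\vc{P}^{(N)}$.
\item In the original phases above level $0$, it moves according to $\vc{P}^{(N)}$.
\item In phase $[j]$, $1\le j\le n$, it goes up one level with probability $(1-t_j/N)/N$, switches to $[0]$ at the same level with probability $t_j/N^2$, and otherwise stays put.
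\item In phase $[0]$, it goes down one level per step. It enters level $0$ with phase distribution $\vpi^{(N)}(0)/p_0$.
\end{itemize}
Let the last $m$ rows of $\vc{W}$ be $\vc{\varpi}$. This chain satisfies Definition~\ref{def:approx}~(i).

Substitution into the balance equations shows that the following measure $\nu$ is invariant. It equals $(1+\varphi/p_0)\vpi^{(N)}(0)$ at level $0$, and $\vpi^{(N)}$ on the original phases above level $0$. On the new phases,
\begin{alignat*}{2}
\nu(N+k,[j])&=N\varphi_j(1-t_j/N)^k,&\qquad&k\in\bbZ_+,\ 1\le j\le n,\\
\nu(k,[0])&=\sum_{j=1}^n\varphi_j(1-t_j/N)^{\max(k-N,0)},&&k\in\bbN,
\end{alignat*}
and $\nu$ is zero elsewhere. The climbing phases have total mass $w$, of which $O(w/N)$ lies at level $N$. The return phase has mass $\sum_j\varphi_j(N-1+N/t_j)=O(w/N)$. Hence $\nu$ has total mass $1+w+o(w)$.

Let $\tpi$ be the normalization of $\nu$. By Lemma~\ref{lem:LI}, $\vpi^{(N)}/(1+w)$ is within $o(w)$ of $\vpi_{\le N}$. Therefore,
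\begin{equation}\label{eq:last}
\frac{\|\tpi_W-\vpi\|}{w}
=\sum_{k=1}^\infty\Bigl\|\sum_{j=1}^n\frac{\gamma_jt_j}{N}\Bigl(1-\frac{t_j}{N}\Bigr)^k\vc{\varpi}-\frac{\vpi(N+k)}{w}\Bigr\|+o(1).
\end{equation}
Multiply the two vectors inside the norm by $N$, and regard them as step functions of $x>0$ through $k=\lceil Nx\rceil$. The first converges pointwise to $f_n(x)\vc{\varpi}$. By Lemma~\ref{lem:local}, the second converges pointwise to $f(x)\vc{\varpi}$. Both are nonnegative with total mass tending to one, so both converge in $L^1$ by Scheff\'e's lemma. The right-hand side of \eqref{eq:last} thus tends to $\|f-f_n\|_1$. Lemma~\ref{lem:hyper} and $\sqrt{n}\ge\sqrt{m}-1$ now give \eqref{eq:main-up}. \qed

\end{document}
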